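# The Sandwich Barrier: Variational Inequality Estimation Can Be Nearly Optimal in Polynomial Time for a Fixed Link, Assuming Noisy 3-XOR Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inequality (VI) estimation replaces the likelihood of a generalized linear model (GLM) by an equation that is easy to solve. Its price is a sandwich covariance that can exceed the Cramér–Rao bound. We show that this price can be unavoidable, assuming that noisy 3-XOR with linearly many equations is hard. For every $\epsilon>0$ and every sufficiently large constant $A$, we construct covariate distributions of growing dimension $d$ for the Gaussian GLM with the fixed inverse link $z+A\cos z$. The VI operator is strongly monotone, with a condition number bounded independently of $d$. Let $\sigma^2$ be the noise variance and $N$ the sample size, and suppose that $\sigma^2d/N$ is a constant between $\log^{11}A$ and $A^2/\log^7A$. Then maximum likelihood matches the Cramér–Rao bound within a factor $1+\epsilon$, and its squared error is about $A^2/2$ times smaller than that of the VI estimator. Under the hardness assumption, however, no polynomial-time estimator improves on the sandwich error by a factor $1-\epsilon$. Both ends of this range of noise levels are sharp up to powers of $\log A$.

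## 1 Introduction

Maximum likelihood estimation (MLE) is the statistical benchmark for generalized linear models, but a non-canonical link can make its objective non-convex. The variational inequality estimator [2], which is closely related to GLMtron [3], instead makes the residuals orthogonal to the covariates. Zhu, Lee and Xie [1] showed that a strong Minty condition suffices for finite-sample error bounds, asymptotic normality and linear convergence of a fixed-point iteration. Their theory allows non-monotone links, such as $z+\sin 2z$.

The VI estimator is generally less efficient than the MLE. In [1], this loss is interpreted as a trade-off for better computational behavior. The comparison involves only two estimators, so it leaves open whether a third could have the advantages of both. In fixed dimension one can, since a Fisher scoring step from the VI estimate is asymptotically efficient. One might expect some improvement to remain available in high dimension, at least when the link is fixed and smooth and the VI problem is well conditioned.

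In this paper, we show that this expectation fails under a standard average-case assumption. In the models we construct, the sandwich formula gives the best squared error attainable in polynomial time, up to a factor arbitrarily close to one, while the MLE is better by an arbitrarily large constant.

**Contributions.** We construct correctly specified Gaussian GLMs with inverse link $z+A\cos z$, where $A$ is a large constant, whose population VI operator is affine (Section 3). In an explicit range of noise levels, the VI estimator matches its sandwich formula and the MLE matches the Cramér–Rao bound (Section 4). Assuming noisy 3-XOR is hard, the sandwich formula is a lower bound for every polynomial-time estimator in this range, up to a factor $1-\epsilon$. We also show that the gap disappears slightly beyond either end of the range (Section 5).

## 2 Background and Problem Setup

We observe $N$ i.i.d. samples from
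$$
y=\phi(x^\top\beta^\star)+\mathcal N(0,\sigma^2),\qquad x\in\mathbb R^d,
$$
where $\phi=g^{-1}$ is a known inverse link and the noise is independent of $x$. As in the synthetic experiments of [1], there is no intercept. We measure the noise level by
$$
v:=\sigma^2d/N .
$$

**Maximum likelihood estimation.** An MLE $\bar\beta_N$ is any global minimizer over $\mathbb R^d$ of $\sum_i(\phi(x^{i\top}\beta)-y^i)^2$. The Cramér–Rao covariance is $\Sigma_{\rm MLE}/N$, where
$$
\Sigma_{\rm MLE}=\sigma^2\,\mathbb E[\phi'(x^\top\beta^\star)^2xx^\top]^{-1}.
$$

**Variational inequality formulation.** Let $V(\beta)=\mathbb E[(\phi(x^\top\beta)-y)x]$, and let $V_N$ be its sample average. The VI estimator $\hat\beta_N$ solves $V_N(\beta)=0$. Its sandwich covariance [1] is $\Sigma_{\rm VI}/N$, where
$$
\Sigma_{\rm VI}=\sigma^2\,\nabla V(\beta^\star)^{-1}\Sigma\,\nabla V(\beta^\star)^{-1},\qquad \Sigma=\mathbb E[xx^\top].
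$$
The strong Minty condition requires $\langle V(\beta),\beta-\beta^\star\rangle\ge\mu\|\beta-\beta^\star\|^2$ for all $\beta$, and the same for $V_N$ around $\hat\beta_N$. It follows from $\mu$-strong monotonicity.

**Relation to prior work.** The closest reduction is due to Song, Zadik and Bruna [4], who derive hardness of learning a noisy cosine neuron from lattice assumptions. Their frequency grows with the dimension, as it does in the sharper continuous LWE reductions of [5]. Their link also has no linear term, whereas ours reveals information about every coordinate of the parameter.

For fixed links, Damian et al. [6] prove statistical query and low-degree lower bounds that give polynomial gaps when the generative exponent exceeds two. In those models the first-order moment used by the VI estimator carries no signal. Constant-factor gaps for Gaussian designs are predicted by the analysis of message passing [7, 9] and are established against first-order methods [8]. XOR assumptions have been used for single neurons with adversarial labels [10]. To our knowledge, no earlier reduction gives a gap for a correctly specified GLM with a fixed link and a well-conditioned VI operator, or identifies the sandwich formula as its polynomial-time limit.

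Our reduction borrows several devices:

- moving Gaussian noise from the observations to the secret [15];
- simulating noisy leakage by random erasures [16];
- converting noisy bits into Gaussian observations [17];
- adding parity equations to cancel a variable [18];
- a closure operation of the kind used in sum-of-squares lower bounds [14].

## 3 From Noisy Parity to GLMs

Fix $\rho\in(0,1/2]$, which will be the bias in the XOR assumption. For a large constant $A$, set
$$
\phi(z)=z+A\cos z,\qquad k=\lceil\log^2A\rceil,\qquad r=\lceil\rho^{-4k}\rceil .
$$
These do not change with the dimension. For $n\to\infty$, let
$$
p=k^2n,\qquad d=n+p,\qquad m=rn .
$$

**Covariates.** Draw independent uniform indices $j_{il}\in[n]$ for $i\in[m]$ and $l\in[k]$. Let $U\in\mathbb Z^{m\times n}$ have rows $\sum_l e_{j_{il}}$. Extend its column space, by a fixed rule, to an $n$-dimensional space $\mathcal U$. Let $\tilde U/\sqrt m$ be a uniformly random orthonormal basis of $\mathcal U$. Independently, let $G\in\mathbb R^{m\times p}$ have standard Gaussian entries, and set
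$$
X=[\,A\tilde U\ \ \ G\,].
$$
The covariate $x$ is uniform on the $2m$ points $\pm X_1,\dots,\pm X_m$, where $X_i$ is the $i$-th row of $X$.

**Parameter.** Independently draw a uniform *key* $b\in\{0,1\}^n$ and $\theta^\star\sim\mathcal N(0,A^4I_p/p)$. Set $\beta^\star=(\pi\tilde U^\top Ub/(Am),\ \theta^\star)$, so that
$$
z^\star:=X\beta^\star=\pi Ub+G\theta^\star,\qquad \cos z_i^\star=(-1)^{(Ub)_i}\cos(G_i^\top\theta^\star).\tag{1}
$$

**Sampling.** We take any sample size $n\log^2n\le N\le n^{O(1)}$ and set $\sigma^2=vN/d$, with $v$ fixed. Estimators may know $X$, $\phi$, $\sigma$ and the law of $\beta^\star$. Probabilities include the draw of $(X,\beta^\star)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, for fixed $A$ and $v$.

**Why the model is hard.** The difference of the responses at $X_i$ and $-X_i$ measures $z_i^\star$, and this is what the VI estimator uses. Their sum measures $A\cos z_i^\star$. The sum is much more informative about $\theta^\star$, but by (1) its sign is masked by a parity of the key.

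The difficulty is that the differences also leak the key. Since $A$ is constant, each key bit leaks at a rate that does not vanish as $n\to\infty$. Our reduction reproduces this leakage exactly by revealing a small fraction of the bits. It then reveals more bits to remove every parity that has become short. We show that this cascade stops early and leaves a uniformly random XOR system.

## 4 Statistical Guarantees of the Two Estimators

In all results below, $\epsilon\in(0,1)$ is arbitrary and $A\ge A_0(\epsilon,\rho)$ is fixed. The results of this section are unconditional. Proofs are in the appendices.

**Theorem 4.1 (VI estimation error).** *For the model of Section 3 with $A^{-1}\le v\le A^3$, the following hold w.h.p.*

1. *The population operator is $V(\beta)=\Sigma(\beta-\beta^\star)$. Both $V$ and $V_N$ are $\frac12$-strongly monotone and $2A^2$-Lipschitz on $\mathbb R^d$.*
2. *Both $\|\hat\beta_N-\beta^\star\|^2$ and $\operatorname{tr}(\Sigma_{\rm VI})/N$ lie in $(1\pm\epsilon)\,v$.*
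3. *The Cramér–Rao value $\operatorname{tr}(\Sigma_{\rm MLE})/N$ lies in $(1\pm\epsilon)\,2v/A^2$.*

In particular, both strong Minty conditions hold. The fixed-point iteration of [1] with step size $1/(8A^4)$ converges linearly from every initial point, at a rate independent of $d$.

**Theorem 4.2 (MLE estimation error).** *For the model of Section 3, suppose that*
$$
\log^{11}A\ \le\ v\ \le\ A^2/\log^7A .\tag{2}
$$
*Then w.h.p. every MLE satisfies $\|\bar\beta_N-\beta^\star\|^2\in(1\pm\epsilon)\,2v/A^2$.*

**Remark 4.3 (Size of the gap).** In any Gaussian GLM with an $L$-Lipschitz link and $\nabla V(\beta^\star)\succeq\mu\Sigma$, whitening gives
$$
\Sigma_{\rm VI}\preceq\sigma^2\mu^{-2}\Sigma^{-1}\preceq(L/\mu)^2\,\Sigma_{\rm MLE}.
$$
Here $L=1+A$ and $\mu=1$. Our ratio $A^2/2$ is therefore asymptotically half of the largest efficiency loss these constants allow.

**Remark 4.4 (Boundedness).** The analysis in [1] assumes covariate entries bounded by $M$ and residuals bounded by $R$. Our covariates satisfy $M=O_A(\sqrt{\log d})$ w.h.p., because each row of $\tilde U$ is a uniformly rotated vector of norm at most $\sqrt{rn}$. Gaussian residuals are unbounded, but on the sample they are $O(\sigma\sqrt{\log N})$ w.h.p.

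## 5 Limits of Polynomial-Time Estimation

A *3-XOR instance* on $n$ variables is a list of triples $(j_1,j_2,j_3)$ of independent uniform indices in $[n]$, each with a label in $\{\pm1\}$. Under the *null* law, the labels are independent and uniform. Under the *planted* law, one draws a uniform $b\in\{0,1\}^n$, and each label is $(-1)^{b_{j_1}+b_{j_2}+b_{j_3}}$ times an independent sign of mean $\rho$.

**Assumption 5.1 (Noisy 3-XOR).** There is $\rho\in(0,1/2]$ such that, for every constant $C$, every family of polynomial-size circuits has advantage $o(1)$ in distinguishing the planted and null laws with $\lceil Cn\rceil$ equations.

Assumptions of this type go back to Feige [11] and Alekhnovich [12]; see [13] for their uses. Known efficient algorithms need about $n^{3/2}$ equations, and sum-of-squares lower bounds support this threshold [14]. We need hardness only for linearly many equations and at one noise rate.

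As usual, we describe the reduction using real numbers. It samples only from explicit laws, so it can be implemented with $o(1)$ error in total variation for estimators that read polynomially many bits of their input (cf. [17]).

**Theorem 5.2 (Sandwich barrier).** *Suppose that Assumption 5.1 holds with bias $\rho$. For the model of Section 3 with $v$ satisfying (2), every randomized polynomial-time estimator $\tilde\beta$ satisfies*
$$
\mathbb P\big(\|\tilde\beta-\beta^\star\|^2\le(1-\epsilon)\,v\big)\longrightarrow0 .
$$

The estimator may be biased and need not solve an estimating equation. In particular, the theorem covers reweighted VI estimators, shrinkage, and polynomially many Newton or Fisher scoring steps started from $\hat\beta_N$.

The range (2) cannot be extended by more than powers of $\log A$.

**Proposition 5.3 (Sharpness of the range).** *For the model of Section 3, the following hold unconditionally.*

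1. *If $A^{-1}\le v\le\log^{-3}A$, a polynomial-time estimator has squared error at most $(1+\epsilon)\,2v/A^2$ w.h.p.*
2. *If $A^2\log A\le v\le A^3$, every estimator has squared error at least $(1-\epsilon)\,v$ w.h.p.*

The table summarizes the squared errors, up to factors $1\pm\epsilon$.

| Noise level | VI estimator | Best in polynomial time | Best overall |
|---|---|---|---|
| $A^{-1}\le v\le\log^{-3}A$ | $v$ | at most $2v/A^2$ | at most $2v/A^2$ |
| Range (2) | $v$ | $v$, under Assumption 5.1 | at most $2v/A^2$ |
| $A^2\log A\le v\le A^3$ | $v$ | $v$ | $v$ |

**Remark 5.4 (Constant noise variance).** The proofs of Theorems 4.1, 4.2 and 5.2 use random sampling only to ensure that the $2m$ design points are observed nearly equally often. They therefore also apply when each point is observed exactly once. In that case the link, the noise variance and the ratio $N/d$ are all constants.

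## 6 Discussion

Under Assumption 5.1, the efficiency–stability trade-off of [1] can be a property of the estimation problem itself. Correct specification, a fixed analytic link and a well-conditioned strongly monotone operator do not guarantee that a polynomial-time method can recover any fixed fraction of the lost efficiency.

Our covariate distribution is constructed for the reduction, its constants are large, and the link is far from monotone. We do not prove a gap for monotone links or for the particular link $z+\sin2z$. It would be interesting to find the smallest amplitude at which a gap appears, and to obtain the same conclusion for standard Gaussian covariates.

## References

[1] L. Zhu, J. Lee, Y. Xie. Beyond maximum likelihood: Variational inequality estimation for generalized linear models. arXiv:2511.03087.

[2] A. Juditsky, A. Nemirovski. Signal recovery by stochastic optimization. *Automation and Remote Control*, 2019.

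[3] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[4] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[5] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.

[6] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[8] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[9] L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.

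[10] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Hardness of learning a single neuron with adversarial label noise. AISTATS, 2022.

[11] U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.

[12] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[13] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

[14] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[15] Z. Brakerski, N. Döttling. Hardness of LWE on general entropic distributions. EUROCRYPT, 2020.

[16] A. Duc, S. Dziembowski, S. Faust. Unifying leakage models: From probing attacks to noisy leakage. EUROCRYPT, 2014.

[17] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

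[18] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Notation and Preliminary Estimates

For vectors in $\mathbb R^m$, write $\langle a,a'\rangle_m=a^\top a'/m$, with norm $\|\cdot\|_m$. Scalar functions act coordinatewise, and $\odot$ is the coordinatewise product.

Constants $C$ depend only on $\rho$. We write $o(1)$ for limits as $n\to\infty$. We write $o_A(1)$ for a quantity bounded by a function of $A$ and $\rho$ that tends to zero as $A\to\infty$. The symbol $\delta$ denotes such a bound that decays faster than every power of $A$. Both $C$ and $\delta$ may change from line to line. Note that $\log r\le Ck$, and that $r$ grows faster than every power of $A$.

Set
$$
s^2=m\sigma^2/N=vm/d=vr/(k^2+1).
$$
Let $N_{i\pm}$ be the number of observations at $\pm X_i$, and let $\omega_{i\pm}=2mN_{i\pm}/N$. Since $N/m\gg\log m$, Chernoff's bound gives $\max|\omega_{i\pm}-1|=o(1)$ w.h.p. The mean responses are
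$$
\bar y_{i\pm}=\phi(\pm z_i^\star)+s\sqrt{2/\omega_{i\pm}}\;\xi_{i\pm},
$$
where the $\xi_{i\pm}$ are independent standard Gaussians. Define the independent standard Gaussian vectors $\xi=(\xi_+-\xi_-)/\sqrt2$ and $\xi'=(\xi_++\xi_-)/\sqrt2$. When all weights equal one,
$$
\tfrac12(\bar y_+-\bar y_-)=z^\star+s\xi,\qquad \tfrac12(\bar y_++\bar y_-)=A\cos z^\star+s\xi' .\tag{3}
$$

We parametrize $\beta$ by $(w,\Delta)\in\mathcal U\times\mathbb R^p$ through $X(\beta-\beta^\star)=w+G\Delta$. The space $\mathcal U$ carries the norm $\|\cdot\|_m$, so
$$
\|\beta-\beta^\star\|^2=A^{-2}\|w\|_m^2+\|\Delta\|^2.\tag{4}
$$
We also use the following consequence of Chebyshev's inequality. If a centered Gaussian vector in dimension at most $d$ has covariance of operator norm $O(1/d)$, then w.h.p. its squared norm is within $o(1)$ of the trace of the covariance.

**Lemma A.1.** *Let $S=\operatorname{diag}(\sin^2z_i^\star)$. W.h.p., $\|\theta^\star\|\ge A^2/2$, and each of*
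$$
\tfrac1mG^\top G-I,\qquad \tfrac1mG^\top SG-\tfrac12I,\qquad \tfrac1m\tilde U^\top G,\qquad \tfrac1m\tilde U^\top SG
$$
*has operator norm at most $\delta$.*

*Proof.* The first claim is concentration of a chi-square variable. Condition on $U,\tilde U,b,\theta^\star$. By (1), $S_{ii}=\sin^2(G_i^\top\theta^\star)$. Hence $\mathbb E[S_{ii}G_i]=0$ by symmetry, and
$$
\mathbb E[S_{ii}G_iG_i^\top]=\tfrac12I-\tfrac12e^{-2\|\theta^\star\|^2}(I-4\theta^\star\theta^{\star\top}).
$$
Test each matrix on $1/4$-nets of the unit spheres, which contain $e^{O(d)}$ pairs of vectors. Apply Bernstein's inequality to the first two matrices and the sub-Gaussian Hoeffding inequality to the last two [19, Chapter 2]. Each matrix is within $C\sqrt{d/m}\le\delta$ of its mean w.h.p. ∎

**Lemma A.2.** *Let $\Theta$ be a subset of a Euclidean ball of radius $3r$ and dimension $q\in[n,2d]$.*

*(a) Let $F:\Theta\to(\mathbb R^m,\|\cdot\|_m)$ be $C$-Lipschitz and independent of $\xi$. Then w.h.p., throughout $\Theta$,*
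$$
s|\langle\xi,F\rangle_m|\le C\sqrt{vkq/d}\,\|F\|_m+\delta .
$$
*The same holds for $\xi'$.*

*(b) Let $\Psi(\vartheta)=\frac1m\sum_i\psi_i(G_i,\vartheta)$, where the summands have sub-exponential norm at most $C$. Suppose that $\mathbb E\Psi$ is $C$-Lipschitz, and that $\Psi$ is $C$-Lipschitz whenever $\|G\|\le2\sqrt m$. Then $\sup_\Theta|\Psi-\mathbb E\Psi|\le\delta$ w.h.p.*

*Proof.* Take a $(1/r)$-net of $\Theta$ with at most $e^{Ckq}$ points. In (a), the variable at a fixed point is Gaussian with standard deviation $\sqrt{v/d}\,\|F\|_m$, so a union bound proves the claim on the net. Since $\|\xi\|_m\le2$ w.h.p., passing to $\Theta$ costs at most $C(s+\sqrt{vk})/r\le\delta$. In (b), Bernstein's inequality bounds all deviations on the net by $C\sqrt{kq/m}\le\delta$, and passing to $\Theta$ costs $C/r$. ∎

We always apply part (b) conditionally on $U,\tilde U,b,\theta^\star$.

## B Proofs for Section 4

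### Proof of Theorem 4.1

The cosine is even and the covariate law is symmetric. Hence $V(\beta)=\Sigma(\beta-\beta^\star)$ with $\Sigma=X^\top X/m$. By Lemma A.1,
$$
(1-\delta)\operatorname{diag}(A^2I_n,I_p)\preceq\Sigma\preceq(1+\delta)\operatorname{diag}(A^2I_n,I_p).\tag{5}
$$
The Lipschitz constant of $V_N-V$ is at most $(1+A)\|\Sigma\|\max|\omega_{i\pm}-1|=o(1)$. This proves the first claim.

On any bounded set of $\beta$, replacing the weights by one changes $V_N$ by $o(1)$. By (3), the resulting operator is $\Sigma(\beta-\beta^\star)-sX^\top\xi/m$. Strong monotonicity then gives
$$
\hat\beta_N-\beta^\star=s\Sigma^{-1}X^\top\xi/m+o(1),\qquad s\Sigma^{-1}X^\top\xi/m\sim\mathcal N\big(0,(v/d)\Sigma^{-1}\big).\tag{6}
$$
This covariance equals $\Sigma_{\rm VI}/N$. By (5), its trace is $(1+o_A(1))v$, which proves the second claim.

Finally, $\Sigma_{\rm MLE}/N=(v/d)\mathcal J^{-1}$, where $\mathcal J=X^\top(I+A^2S)X/m$. By Lemma A.1, $\mathcal J$ is within $\delta$ of a block diagonal matrix whose first block is at least $A^2I_n$ and whose second block is $(1+A^2/2)I_p$. Therefore
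$$
\operatorname{tr}\mathcal J^{-1}=(1+o_A(1))\,2p/A^2+O(n/A^2)=(1+o_A(1))\,2d/A^2 .\qquad∎
$$

### Proof of Theorem 4.2

Define
$$
f(w,\Delta)=\cos(z^\star+w+G\Delta)-\cos z^\star,\qquad t(w)=1-\frac1m\sum_i\cos w_i .
$$
By (3), with unit weights the mean squared loss minus its value at $\beta^\star$ equals
$$
\mathcal E(w,\Delta)=\|w+G\Delta\|_m^2-2s\langle\xi,w+G\Delta\rangle_m+A^2\|f\|_m^2-2As\langle\xi',f\rangle_m .
$$
The actual loss is coercive, so an MLE $(\bar w,\bar\Delta)$ exists. Its loss is at most that of $\beta^\star$. The triangle inequality and the identity $\phi(z)-\phi(-z)=2z$ then give $\|\bar w+G\bar\Delta\|_m\le Cs$. By Lemma A.1, the MLE lies in
$$
\mathcal B=\{\|w\|_m\le r,\ \|\Delta\|\le r\}.
$$
On $\mathcal B$, replacing the weights by one changes the excess loss by $o(1)$. Thus
$$
\mathcal E(\bar w,\bar\Delta)\le\inf_{\mathcal B}\mathcal E+1\le1 .\tag{7}
$$

**Step 1: Localization.** Let $D^2=\|w+G\Delta\|_m^2+A^2\|f\|_m^2$. Lemma A.2(a) gives $\mathcal E\ge D^2-C\sqrt{vk}\,D-\delta$ on $\mathcal B$. Hence $D^2\le Cvk$ at the MLE. Set $u=vk/A^2$, so that $u\le C\log^{-5}A$ by (2). We obtain
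$$
\|\bar\Delta\|\le A,\qquad \|f(\bar w,\bar\Delta)\|_m^2\le Cu .
$$

Put $\alpha=G_i^\top\theta^\star$ and $\alpha'=\alpha+w_i+G_i^\top\Delta$. By (1),
$$
f_i^2=1-\cos(\alpha'-\alpha)+\tfrac12\cos2\alpha+\tfrac12\cos2\alpha'-\cos(\alpha+\alpha').
$$
If $\|\Delta\|\le A$, the last three terms have expectations at most $\delta$ in absolute value, because $\|\theta^\star\|\ge A^2/2$. Lemma A.2(b) therefore gives, uniformly on $\mathcal B\cap\{\|\Delta\|\le A\}$,
$$
\Big|\,\|f\|_m^2-1+(1-t(w))e^{-\|\Delta\|^2/2}\Big|\le\delta .\tag{8}
$$
It follows that the MLE lies in $\mathcal B_0=\mathcal B\cap\{t(w)+\|\Delta\|^2\le C_0u\}$, for a constant $C_0\ge1$.

**Step 2: Expansion on $\mathcal B_0$.** Since $A^2u^2=vku=o_A(1)v$, equation (8) gives
$$
A^2\|f\|_m^2=A^2t(w)+\tfrac12A^2\|\Delta\|^2+o_A(1)v .
$$
Define the remainder $e$ by
$$
f(w,\Delta)=f(w,0)-\sin z^\star\odot G\Delta+e .
$$
The map $e$ is $C$-Lipschitz, and $|e_i|\le2|G_i^\top\Delta|$. Taylor's theorem also gives
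$$
|e_i|\le|G_i^\top\Delta|\sqrt{2(1-\cos w_i)}+\tfrac12(G_i^\top\Delta)^2 .
$$
Hence $\mathbb E\|e\|_m^2\le Cu^2$. By Lemma A.2(b), $\|e\|_m\le Cu$ uniformly on $\mathcal B_0$.

We now apply Lemma A.2(a) four times. The last two maps depend only on $w$, so for them $q=n$ and $kq/d\le1/k$:
$$
\begin{aligned}
2As|\langle\xi',e\rangle_m|&\le Cvk\sqrt u=o_A(1)v,\\
2s|\langle\xi,G\Delta\rangle_m|&\le C\sqrt{vku}=o_A(1)v,\\
2As|\langle\xi',f(w,0)\rangle_m|&\le CA\sqrt{v\,t(w)/k}+\delta\le A^2t(w)+o_A(1)v,\\
2s|\langle\xi,w\rangle_m|&\le C\sqrt{v/k}\,\|w\|_m+\delta\le\tfrac14\|w\|_m^2+o_A(1)v .
\end{aligned}
$$
The third line uses (8) at $\Delta=0$. Also, $\|w+G\Delta\|_m^2\ge\frac12\|w\|_m^2-Cu$. Define
$$
\zeta=\frac smG^\top(\sin z^\star\odot\xi'),\qquad Q(\Delta)=\tfrac12A^2\|\Delta\|^2+2A\zeta^\top\Delta .
$$
Combining these estimates gives, on $\mathcal B_0$,
$$
\mathcal E(w,\Delta)\ge\tfrac14\|w\|_m^2+Q(\Delta)-o_A(1)v,\qquad \mathcal E(0,\Delta)\le Q(\Delta)+o_A(1)v .\tag{9}
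$$

**Step 3: The leading constant.** The minimizer of $Q$ is $\Delta_0=-2\zeta/A$. Conditionally on $(X,\beta^\star)$, the vector $\zeta$ is centered Gaussian with covariance $(v/d)\,G^\top SG/m$. Lemma A.1 gives
$$
\|\Delta_0\|^2=(2+o_A(1))\,v/A^2,
$$
so $(0,\Delta_0)\in\mathcal B_0$. Since $1=o_A(1)v$, equations (7) and (9) imply
$$
\tfrac14\|\bar w\|_m^2+\tfrac12A^2\|\bar\Delta-\Delta_0\|^2\le o_A(1)v .
$$
The theorem follows from (4). ∎

## C Proofs for Section 5

### Proof of Theorem 5.2

Let $\tilde\theta$ consist of the last $p$ coordinates of $\tilde\beta$. It suffices to show that the event
$$
\mathsf S=\{\|\tilde\theta-\theta^\star\|^2\le(1-\epsilon)v\}
$$
has probability $o(1)$. Steps 1–4 describe a way to generate the data. Step 5 inserts an XOR instance, and Step 6 shows that $\mathsf S$ is unlikely when that instance is null.

**Step 1: Reduction to two Gaussian vectors.** Let $s_1^2=(1-1/k)s^2$. Suppose that, given $(X,\beta^\star)$, we have independent vectors
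$$
Y\sim\mathcal N(z^\star,s_1^2I),\qquad Y'\sim\mathcal N(A\cos z^\star,s_1^2I).
$$
The variables $Y_i'\pm Y_i$ are then independent, with laws $\mathcal N(\phi(\pm z_i^\star),2s_1^2)$.

Draw the $N$ covariates. W.h.p., $\sigma^2/N_{i\pm}=2s^2/\omega_{i\pm}\ge2s_1^2$ at every design point, so adding independent noise produces the mean responses $\bar y_{i\pm}$. Given these means, the individual responses have a Gaussian law that does not involve $\beta^\star$. It therefore suffices to generate $(U,G,Y,Y')$.

**Step 2: Generating $Y$ from a few key bits.** Let $\tau^2=(1-3/k)s^2/m$, and draw independently
$$
\theta^\circ\sim\mathcal N(\theta^\star,\tau^2I),\qquad H_{il}\sim\mathcal N(\pi b_{j_{il}},\,s^2/k^2).
$$
W.h.p. $\|G\|^2\le(1+1/k)m$. On this event the matrix $(1-2/k)s^2I-\tau^2GG^\top$ is positive semidefinite. Let $\xi''$ be an independent centered Gaussian vector with this covariance. Then
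$$
Y_i=\sum_lH_{il}+G_i^\top\theta^\circ+\xi_i''
$$
defines a vector with the required law.

Suppose that the index $j$ occurs at $D$ positions $(i,l)$. The corresponding variables $H_{il}$ have one of two joint laws, $P_0^D$ or $P_1^D$, according to the value of $b_j$. Set $\eta=\rho^8$. The standard Gaussian distribution function satisfies
$$
2\Phi(-x)\ge(1-\eta)e^{-Cx^2}\qquad(x\ge0).
$$
For $x\le\eta$ this follows from $2\Phi(-x)\ge1-x$. For $x\ge\eta$ it follows from the Gaussian tail lower bound. Hence, with $\eta_0=Ck^2/s^2$,
$$
1-\mathrm{TV}(P_0^D,P_1^D)=2\Phi\Big(-\frac{\pi k\sqrt D}{2s}\Big)\ge(1-\eta)(1-\eta_0)^D=:\lambda_D .
$$
Let $M^D$ be the normalized minimum of the two densities. The inequality shows that there are probability laws $M_0^D,M_1^D$ with
$$
P_c^D=\lambda_DM^D+(1-\lambda_D)M_c^D\qquad(c=0,1).
$$

Toss a coin with heads probability $\eta$ for every index $j$, and a coin with heads probability $\eta_0$ for every position $(i,l)$. Call $j$ *flagged* if its own coin, or the coin of a position containing it, shows heads. Given the indices $j_{il}$, the flags are independent, and $j$ is unflagged with probability $\lambda_D$.

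Draw the variables belonging to $j$ from $M^D$ if $j$ is unflagged, and from $M_{b_j}^D$ otherwise. This generates $H$ with exactly the right law and reads only flagged key bits. The expected number of positions showing heads is
$$
km\eta_0=Ck^3d/v\le C(k^5/v)\,n=o_A(1)\,n,
$$
by the lower bound in (2).

**Step 3: Magnitudes and signs of $Y'$.** Set
$$
a_i=A\cos(G_i^\top\theta^\star)/s_1,\qquad a=A/s_1,\qquad \chi_i=(-1)^{(Ub)_i}.
$$
By (1), $Y_i'/s_1\sim\mathcal N(\chi_ia_i,1)$. Its magnitude $T_i$ has the law of $|\mathcal N(a_i,1)|$, which involves neither the indices nor the key. Given $T_i$, its sign has mean
$$
\chi_i\tanh(a_iT_i).\tag{10}
$$
We draw all magnitudes first. Call row $i$ *exceptional* if $aT_i>\rho^k$. For large $A$, the choice of $r$ gives $a\le1$ and $\rho^k/a\ge r^{1/5}$. Thus, given $(G,\theta^\star)$, the rows are exceptional independently, each with probability at most $r^{-2}$.

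**Step 4: Removing short parities.** Initialize $\mathcal R\subset[n]$ with the flagged indices and all indices in exceptional rows. By Steps 2 and 3 and the law of large numbers, this initial set has at most $2\eta n$ elements w.h.p.

While some row has between one and five positions whose indices lie outside $\mathcal R$, take the first such row and add its indices to $\mathcal R$. When the process ends, call a row *open* if all its indices lie in $\mathcal R$, and *masked* otherwise. Call a position *hidden* if its index lies outside $\mathcal R$. Every masked row is non-exceptional and has at least six hidden positions.

*Claim 1. W.h.p., $|\mathcal R|\le n/2$ and there are at most $n$ open rows.*

Let $\ell=\lceil\eta n/10\rceil$. A fixed set of at most $3\eta n$ indices contains a given row with probability at most $(3\eta)^k\le\rho^{6k}$. The probability that some such set contains $\ell$ rows is therefore at most
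$$
2^n\binom m\ell\rho^{6k\ell}\le2^n\big(10e\,r\rho^{6k}/\eta\big)^{\ell}.
$$
Since $r\rho^{6k}\le2\rho^{2k}$, this is $o(1)$ when $A$ is large.

Suppose that no such set exists and that the process makes $\ell$ steps. The current set then has at most $2\eta n+5\ell\le3\eta n$ elements and contains $\ell$ distinct rows, a contradiction. So the final set has at most $3\eta n$ elements, and it contains fewer than $\ell$ rows. This proves Claim 1.

Let $\mathcal F$ record $G,\theta^\star,\theta^\circ,T$, all coins, the set $\mathcal R$, the locations of the hidden positions, the indices at all other positions, and the bits $(b_j)_{j\in\mathcal R}$.

*Claim 2. Given $\mathcal F$, the hidden indices are independent and uniform on $[n]\setminus\mathcal R$. The remaining key bits are uniform and independent of them.*

Replace the hidden indices by arbitrary elements of $[n]\setminus\mathcal R$. The initial set does not change, because positions showing heads and positions in exceptional rows are not hidden. By induction, no later step changes either. Indeed, a hidden index lies outside the current set both before and after the replacement, and the selected rows have no hidden positions. Thus all replacements give the same value of $\mathcal F$, and they have equal prior probability. The construction of $\mathcal R$ does not use $b$. This proves Claim 2.

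**Step 5: Inserting an XOR instance.** Fix a value of $\mathcal F$ for which the conclusion of Claim 1 and the bound on $\|G\|$ hold. Take a 3-XOR instance on the $n'=n-|\mathcal R|\ge n/2$ remaining indices, with $3km+n'\le(6kr+1)n'$ equations.

Keep $km$ of the equations. Group the others by their first index, and pair them within groups in order of appearance. This gives at least $km$ disjoint pairs. Multiplying the two labels in a pair cancels the shared variable. The result is an equation on four independent uniform indices, with bias $\rho^2$ under the planted law.

Every integer at least six is a sum of threes and fours. We can therefore fill the hidden positions of each masked row $i$ with the indices of unused equations of lengths three and four. Multiply their labels together and by the known factors $(-1)^{b_j}$ from the other positions of the row. Call the product $\tilde\chi_i$.

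Under the planted law, $\tilde\chi_i$ is $\chi_i$ times an independent sign of known mean $\rho_i\ge\rho^k$. Since the row is not exceptional, $|\tanh(a_iT_i)|\le\rho_i$. Define the sign of $Y_i'$ to be $\tilde\chi_i$ times a fresh sign of mean $\tanh(a_iT_i)/\rho_i$. For an open row, $\chi_i$ is known, and we draw the sign directly from (10).

Now generate $Y$ by Step 2, generate the data by Step 1, and run the estimator. Accept if $\mathsf S$ occurs. This can be checked because $\theta^\star$ is part of $\mathcal F$.

Under the planted law, Claim 2 shows that the indices and key have the correct conditional distribution. Given these and $\mathcal F$, the signs are independent of one another and of $Y$, with means (10). These means do not depend on the coins. Averaging over $\mathcal F$, the acceptance probability is therefore $\mathbb P(\mathsf S)+o(1)$.

**Step 6: The null law.** Under the null law, the signs in masked rows are uniform and independent of everything else. Thus $\tilde\theta$ can be written as a function of

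- the variables $(G,\theta^\circ,T)$;
- auxiliary randomness $\Omega$ that is independent of $(G,\theta^\star,\theta^\circ,T)$;
- the signs in the open rows.

Here $\Omega$ supplies the indices, key bits, coins and masked signs, as well as the remaining randomness used in Steps 1 and 2 and by the estimator. The set of open rows is determined by $(T,\Omega)$ and has at most $n$ elements. Consequently, $\tilde\theta$ belongs to a list of at most $2^n$ vectors determined by $(G,\theta^\circ,T,\Omega)$. We take the list to be empty on the excluded events. Let $\mathsf L$ be the event that some vector in the list has squared distance at most $(1-\epsilon)v$ from $\theta^\star$.

Let $P$ be the law of $(G,\theta^\star,\theta^\circ,T,\Omega)$. Let $P_0$ be the same law, except that the $T_i$ are independent copies of $|\mathcal N(0,1)|$, independent of all other variables. Then $dP/dP_0=\prod_ie^{-a_i^2/2}\cosh(a_iT_i)$, and
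$$
\mathbb E_{P_0}\Big(\frac{dP}{dP_0}\Big)^2=\mathbb E\prod_i\cosh(a_i^2)\le e^{ma^4/2}\le e^{n}.
$$
The last inequality holds because $ra^4\le CA^4k^4/(v^2r)\le\delta$.

Under $P_0$, the conditional law of $\theta^\star$ given $(G,\theta^\circ,T,\Omega)$ is Gaussian with covariance $\tau_1^2I$, where $\tau_1^{-2}=\tau^{-2}+p/A^4$. Since $v\le A^3$, we have $p\tau_1^2=(1-o_A(1))v$. A ball of given radius has the largest probability when it is centered at the mean. Hence every ball of squared radius $(1-\epsilon)v$ has conditional probability at most
$$
\mathbb P\big(\chi_p^2\le(1-\epsilon/2)p\big)\le e^{-\epsilon^2p/16}.\tag{11}
$$
By the Cauchy–Schwarz inequality and a union bound over the list,
$$
P(\mathsf L)^2\le e^n\,2^n\,e^{-\epsilon^2k^2n/16}=o(1)
$$
for large $A$. So the average acceptance probability under the null law is $o(1)$.

**Conclusion.** Averaged over $\mathcal F$, the test of Step 5 has advantage at least $\mathbb P(\mathsf S)-o(1)$. For each $n$, fix a value of $\mathcal F$ that attains this average. This gives polynomial-size distinguishers for instances with $n'\in[n/2,n]$ variables and at most $(6kr+1)n'$ equations. Since $k$ and $r$ are constants, Assumption 5.1 forces $\mathbb P(\mathsf S)\to0$. ∎

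### Proof of Proposition 5.3

**Part 1.** Let $J=\lceil\log A\rceil$. Split the sample into $J+1$ blocks of size $\lfloor N/k\rfloor$ and one final block. The small blocks have noise level $v'=(1+o(1))kv$. Since $J/k=o_A(1)$, the final block has noise level $v'=(1+o_A(1))v$.

Compute the VI estimate on the first block. By (5) and (6), its coordinates satisfy
$$
\|\Delta\|^2\le2kv=o_A(1),\qquad \|w\|_m^2\le2v/k,\qquad t(w)\le v/k .
$$
Keep its first $n$ coefficients fixed, so that $w$ does not change. For each remaining block in turn, let $z=X\beta$ be the current predictor and $Y'=(\bar y_++\bar y_-)/2$. Update the last $p$ coefficients by
$$
\theta\leftarrow\theta-\frac2{Am}G^\top\big(\sin z\odot(Y'-A\cos z)\big).
$$

With $\alpha,\alpha'$ as in the proof of Theorem 4.2,
$$
2\sin z_i\,(\cos z_i^\star-\cos z_i)=\sin(\alpha'-\alpha)+\sin(\alpha'+\alpha)-\sin2\alpha' .
$$
Multiply by $G_i$ and take expectations for fixed $(w,\Delta)$ with $\|\Delta\|\le1$. The first term gives $\cos(w_i)e^{-\|\Delta\|^2/2}\Delta$, and the others have norm at most $\delta$. Apply Lemma A.2(b) with a unit test vector as an additional parameter. Up to an error of norm $\delta$, the update is
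$$
\Delta\leftarrow\big(1-(1-t(w))e^{-\|\Delta\|^2/2}\big)\Delta+\nu .
$$
Here $\nu$ is centered Gaussian given the earlier blocks and the current counts. W.h.p. $\max_i\|G_i\|^2\le(1+o(1))p$, and $\|\sin z\|_m^2=\frac12+o_A(1)$ as long as $\|\Delta\|=o_A(1)$. Computing the trace of the covariance of $\nu$ therefore gives
$$
\|\nu\|^2\le(2+o_A(1))\,v'/A^2 .
$$

The factor multiplying $\Delta$ lies between $0$ and $t(w)+\|\Delta\|^2/2$. By induction, $\|\Delta\|$ remains $o_A(1)$ and this factor is at most $e^{-2}$. After the $J$ small blocks,
$$
\|\Delta\|\le A^{-2}+C\sqrt{kv}/A\le C\sqrt{kv}/A .
$$
In the final update the factor is at most $1/k$, so the output satisfies $\|\Delta\|^2\le(2+o_A(1))v/A^2$. The claim follows from (4).

**Part 2.** By Steps 1 and 2 in the proof of Theorem 5.2, the data can be generated from the indices, the key and $(G,\theta^\circ,Y')$. Give all of these to the estimator. Let $P$ be their joint law with $\theta^\star$, and let $P_0$ replace $Y'$ by an independent $\mathcal N(0,s_1^2I)$ vector. Then
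$$
\mathbb E_{P_0}(dP/dP_0)^2\le e^{mA^2/s_1^2}\le e^{2dA^2/v}\le e^{2d/\log A}.
$$
Under $P_0$, the bound (11) applies to every estimator. By the Cauchy–Schwarz inequality,
$$
P(\mathsf S)^2\le\exp\big(2d/\log A-\epsilon^2p/16\big),
$$
which tends to zero when $A$ is large. ∎
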